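# Decentralized Actor Critic with a Bounded Total Optimality Gap on Zero-Sum Two-Player Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted zero-sum two-player stochastic games in which each player uses an energy-based policy over its own features and never sees the other's actions. Guo et al. (2021) bound the total optimality gap of one player's first $K$ policies by $\mathcal O(\sqrt K)$, using $\widetilde{\mathcal O}(K)$ samples per iteration. We give an algorithm whose total gap, with batches of that order, is bounded by a constant independent of $K$. With $N$ samples per iteration, its $k$-th policy has gap $\mathcal O(e^{-k/K_0})+\widetilde{\mathcal O}(1/\sqrt{kN})$. Here $K_0$ is polynomial in the feature dimension and the concentrability coefficient, and involves no condition number of the game. The resulting total gap $\widetilde{\mathcal O}(1+\sqrt{K/N})$ is optimal in $K$ and $N$ up to logarithms. When episodes can be restarted, we need neither Bellman completeness nor well-conditioned features, only linear advantage functions. The result therefore covers games on infinite state spaces whose values neither player can represent. The players must be able to draw states from the distribution under which the gap is measured.

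## 1. Introduction

Many reinforcement learning problems involve two agents with opposite interests. The standard model for them is the zero-sum stochastic game of Shapley (1953). Competitors rarely share their actions or their representations, so it is natural to ask for decentralized algorithms, in which each player learns from its own experience. The policies produced during training are actually played, so their total optimality gap matters as well as the quality of the last one.

Guo et al. (2021) study this problem with energy-based actors and linear critics. Their Theorem 4.6 bounds the total gap of player 1 over $K$ iterations by $\mathcal O(\sqrt K)$, with $\widetilde\Theta(K)$ samples per iteration. It assumes concentrability, well-conditioned features, and a strong form of Bellman completeness. The last assumption turns out to exclude all strategic interaction (Proposition 4.4).

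We replace $\sqrt K$ by a constant, on a much larger class of games. Suppose that advantage functions are linear. Averaged over states, one step of value iteration is then a concave problem in a $d$-dimensional vector of feature moments, and energy-based policies approximate all feasible moments. Player 1 keeps an ellipsoid that contains the moments of all good policies, and whose central part contains only good points. It experiments only in the central part. By extrapolation, player 2 can still compute a best response to any point of the ellipsoid, which lets player 1 shrink it.

**Contribution.** (1) We bound the gap of every iterate by a geometric term plus a statistical term (Theorem 4.6). The total gap is $\mathcal O(1)$ at the batch size of Guo et al. (2021), and $\widetilde{\mathcal O}(\sqrt K)$ with one sample per iteration. The dependence on $K$ and $N$ is optimal up to logarithms (Proposition 4.8). (2) With episodic sampling, this holds under linearity of the advantages alone. (3) A symmetric variant makes the iterates of both players converge geometrically, at the price of a larger statistical term (Theorem 4.7).

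There are costs. Our algorithm has nested loops and a schedule known to both players, so it is not the single-timescale algorithm of Guo et al. (2021). It draws states from the evaluation distribution, which theirs does not. Its polynomial dependence on the dimension and on concentrability is large.

**Related work.** For tabular games with hidden actions, finite-time guarantees were given by Daskalakis et al. (2020), Wei et al. (2021) and Cai et al. (2023). The best rate we know for the policies played is $\widetilde{\mathcal O}(t^{-1/4})$ after $t$ samples (Zhang, 2026). It holds for both players along one trajectory, and it sums to $K^{3/4}$ when $N=1$. Maiti et al. (2026) obtain the same exponent in bilinear games. The lower bound of Fiegel et al. (2025) concerns the sum of both players' gaps, so it does not apply to the criterion of Guo et al. (2021). With exact feedback in tabular games, Cen et al. (2023) need $\widetilde{\mathcal O}(1/\epsilon)$ iterations, and Song et al. (2023) prove a linear rate with instance-dependent constants.

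With function approximation, Zhao et al. (2022) use $\mathcal O(\epsilon^{-6})$ samples, and Chen et al. (2023) prove a polynomial last-iterate bound with linear critics. For finite-horizon games with linear marginal action values (Cui et al., 2023), $\widetilde{\mathcal O}(\epsilon^{-2})$ samples suffice (Wang et al., 2023; Dai et al., 2024). These last works also handle exploration, which we do not, but their guarantees concern an output policy. We know of no earlier bounded total gap, or geometric rate, for decentralized learning in stochastic games with function approximation.

We borrow several tools. Error propagation follows Munos & Szepesvári (2008) and Pérolat et al. (2015), and rolling out earlier policies follows Bagnell et al. (2003). Averaging features over contexts was used for linear bandits by Hanna et al. (2023). Rounding by shallow cuts is classical (Grötschel et al., 1988), and Agarwal et al. (2011) used ellipsoids for convex bandits. Recovering the payoff of a distant strategy from nearby ones appears in Cai et al. (2025) and Maiti et al. (2026).

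**Notations.** Norms are Euclidean, $\mathbb B$ is the unit ball of $\mathbb R^d$, and $\operatorname{dist}(z,X)$ is the distance from $z$ to $X$. A policy written in place of an action means averaging, as in $\phi(s,\mu)=\sum_a\mu(a\,|\,s)\phi(s,a)$. The symbol $\widetilde{\mathcal O}$ hides logarithms.

## 2. Background

The game has a measurable state space $\mathcal S$, finite action sets $\mathcal A^1,\mathcal A^2$, a transition kernel $\mathcal P$, a reward $r(s,a,b)\in[-1,1]$, and a discount factor $\gamma\in[0,1)$. Player 1 chooses $a$ by a policy $\mu$ and maximizes. Player 2 chooses $b$ by a policy $\nu$ and minimizes. Returns are normalized by $1-\gamma$. We put $A=\max\{|\mathcal A^1|,|\mathcal A^2|,2\}$.

### 2.1. Bellman Operators

For bounded $V:\mathcal S\to\mathbb R$, let $\mathbb PV(s,a,b)$ be the mean of $V$ at the next state, and let $Q_V=(1-\gamma)r+\gamma\mathbb PV$. Define

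$$
\mathbb T^{\mu,\nu}V=Q_V(\cdot,\mu,\nu),\quad \mathbb T^{\mu}V=\min_bQ_V(\cdot,\mu,b),\quad \mathbb TV=\max_\mu\mathbb T^\mu V,\quad \mathbb MV=\gamma\max_{a,b}\mathbb PV(\cdot,a,b).
$$

The operator $\mathbb M$ is monotone and subadditive. If $\mathbb T'$ is any of the first three operators, then

$$
|\mathbb T'V-\mathbb T'V'|\le\mathbb M|V-V'|. \tag{2.1}
$$

### 2.2. Minimax Equilibrium

The minimax value $V^*$ is the fixed point of $\mathbb T$. The value $V^\mu$ of $\mu$ against a best response is the fixed point of $\mathbb T^\mu$. Given a state distribution $\rho$ and iterates $\mu_1,\mu_2,\dots$, define

$$
\operatorname{Gap}^1(\mu)=\mathbb E_\rho[V^*-V^\mu],\qquad \mathcal L(K)=\sum_{k=1}^K\operatorname{Gap}^1(\mu_k).
$$

We define $\operatorname{Gap}^2(\nu)$ symmetrically, so the two gaps add up to the duality gap. Guo et al. (2021) measure action values under a state-action distribution $\bar\rho$. Their gap equals $\gamma\operatorname{Gap}^1(\mu)$ when $\rho$ is the law of the next state under $\bar\rho$.

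### 2.3. Actor Critic

Player $p$ has a feature map $\phi^p:\mathcal S\times\mathcal A^p\to\mathbb B$, known only to itself. An *energy-based* policy of player 1 has the form $\mu_\theta(a\,|\,s)\propto\exp(\phi^1(s,a)^\top\theta)$, and $\nu_\theta$ is defined likewise. Since entropy is at most $\log A$,

$$
\theta^\top\phi^1(s,\mu_\theta)\ge\max_a\theta^\top\phi^1(s,a)-\log A. \tag{2.2}
$$

In iteration $k$, the players choose energy-based policies $(\mu_k,\nu_k)$ and receive $N$ independent samples. We treat two kinds of samples.

- **(S) Stationary sampling**, as in Guo et al. (2021). A triple $(s,a,b)$ is drawn from the stationary distribution $\sigma_{\mu_k,\nu_k}$ of the pair. Each player sees $s$, its own action, the reward and the next state.
- **(E) Episodic sampling.** An episode starts from $\rho$. It uses $(\mu_k,\nu_k)$ in its first step and earlier iterates afterwards. The only feedback that we use is its return.

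In both cases each player can draw states from $\rho$. The players share a clock and the constants of the algorithm, and they exchange no messages.

## 3. Algorithm

The algorithm is an approximate value iteration in stages $j=0,1,\dots$. Stage $j$ ends with a pair $(\bar\mu_j,\bar\nu_j)$, and we define

$$
V_0=0,\qquad V_{j+1}=\mathbb T^{\bar\mu_j,\bar\nu_j}V_j,\qquad F_j(\mu,\nu)=\mathbb E_\rho[\mathbb T^{\mu,\nu}V_j].
$$

With constants $C,R,\Gamma\ge1$ specified in §4, set

$$
q=1-\frac1{4C},\quad \epsilon_j=2q^j,\quad \xi_j=\frac{\epsilon_j}{30C},\quad e_j=\frac{\xi_j}{100d^3},\quad \Lambda=\frac{40R\epsilon_j}{e_j},\quad \zeta_j=\frac{\xi_j}{200\Lambda},
$$

and $T=\lfloor24d^2\log(960Cd^{3/2})\rfloor+1$. Note that $\Lambda$ does not depend on $j$ and that $10R\zeta_j\le e_j$. To *evaluate* a pair in stage $j$ is to play it for $\lceil\Gamma^2/(Ne_j^2)\rceil$ iterations. Each player's critic then returns an estimate $\widehat F$ of $F_j$ at that pair.

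The *moment* of a policy is $x(\mu)=\mathbb E_\rho\phi^1(s,\mu)$. Let $X\subseteq\mathbb B$ be the closure of the set of moments of all policies, which is convex. Define $y(\nu)$ and $Y$ likewise. For $z\in\mathbb R^d$, the actor returns an energy-based policy $\mu[z]$ that tries to match the moment $z$. It also returns an affine function $m_z$ that approximately supports $\operatorname{dist}(\cdot,X)$ at $z$. The actor and the critic are given in §3.1.

An ellipsoid is a set $E=o+L\mathbb B$, where $L$ is invertible with columns $L_i$. Its *core* is the convex hull of the $2d$ *vertices* $o\pm L_i/(2d)$. Its $d+1$ *nodes* are $o$ and the points $o+L_i/(2d)$. The core contains $o+\lambda L\mathbb B$, where $\lambda=1/(2d^{3/2})$.

A *$\xi$-oracle* for a concave function $g$ on $E$ maps $z\in E$ to an affine function $h$ with

$$
h\ge g-\xi\ \text{ on }E,\qquad h(z)\le g(z)+\xi .
$$

Given $E$ and an oracle, we use three operations.

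- **Test** $z$. If $z\in E$, its *score* is $h(z)$ and its *direction* is $w=\nabla h$, or any nonzero vector if $\nabla h=0$. If $z\notin E$, its score is $-\infty$ and its direction is any $w\ne0$ with $w^\top(z'-z)\ge0$ for all $z'\in E$.
- **Cut** an ellipsoid $E'$ at a tested point $z$ of its core. Replace $E'$ by the ellipsoid of Lemma B.1. It contains $\{z'\in E':w^\top(z'-z)\ge0\}$, and its volume is at most $e^{-1/(24d)}\operatorname{vol}E'$.
- **Round**$(E,v)$. Start from $E'=E$. In one sweep, test all vertices of $E'$. If some score is below $v$, cut at that vertex and sweep again. Otherwise return $E'$.

The *frame* of player 1 in stage $j$ is $\mathrm{Round}(2\mathbb B,-3\zeta_j)$ with the oracle $z\mapsto-m_z$. The frame of player 2 is defined likewise. Computing a frame involves no play.

> **Algorithm 1** Decentralized Ellipsoid Actor Critic
>
> 1. Player 1 lets $E_0$ be its frame in stage 0.
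> 2. **for** $j=0,1,\dots$, until $K$ iterations have been played, **do** lines 3–7.
> 3. Player 2 computes its frame. The tests of player 1 below use $E_j$ and the oracle *BestResponse*.
> 4. Set $E'=E_j$. Repeat $T$ times: test the center of $E'$ and cut there. Let $\hat z$ be the tested point with the highest score, and let $\hat v$ be that score.
> 5. Set $E_{j+1}=\mathrm{Round}(E_j,\hat v-6\epsilon_j)$, stopping after at most $T$ sweeps. Add dummy calls at the center of $E_j$ so that lines 4–5 make exactly $(2d+1)T$ calls.
> 6. Call *BestResponse*$(\hat z)$. Player 2 keeps its response as $\bar\nu_j$. Player 1 sets $\bar\mu_j=\mu[\hat z]$.
> 7. Evaluate $(\bar\mu_j,\bar\nu_j)$.

> **Algorithm 2** The Subroutine *BestResponse*$(z)$, for $z\in E_j=o+L\mathbb B$
>
> 1. Player 1 sets $z'=o+\lambda(z-o)$.
> 2. For each node $y_i$ of the frame of player 2, evaluate $(\mu[z'],\nu[y_i])$ and then $(\mu[o],\nu[y_i])$.
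> 3. Player 2 finds the affine function $\hat\psi$ with $\hat\psi(y_i)=\lambda^{-1}\widehat F(\mu[z'],\nu[y_i])-(\lambda^{-1}-1)\widehat F(\mu[o],\nu[y_i])$. Its *response* $\nu$ has parameter $-(\log A/e_j)\nabla\hat\psi$.
> 4. For each node $z_i$ of $E_j$, evaluate $(\mu[z_i],\nu)$.
> 5. Player 1 finds the affine function $\hat\ell$ with $\hat\ell(z_i)=\widehat F(\mu[z_i],\nu)$, and returns $h=\hat\ell-\Lambda m_z$.

Every stage consists of exactly $M=3(d+1)((2d+1)T+1)+1$ evaluations. Player 2 follows the same steps in every call, so it never needs to know $z$.

### 3.1. Linear Approximation

**Actor update.** We describe player 1. Let $\zeta=\zeta_j$ and $B=\log A/\zeta$. At the start of the stage, the player forms the empirical distribution $\hat\rho$ of

$$
\big\lceil32\zeta^{-2}\big(d\log(1+8B/\zeta)+\log(16K/\delta)\big)\big\rceil \tag{3.1}
$$

draws from $\rho$, where $\delta$ is the confidence parameter. Write $\hat x(\theta)=\mathbb E_{\hat\rho}\phi^1(s,\mu_\theta)$. With high probability,

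$$
\|\hat x(\theta)-x(\mu_\theta)\|\le\zeta\quad\text{whenever }\|\theta\|\le B. \tag{3.2}
$$

Set $\mu[z]=\mu_\theta$, where $\theta$ solves the maximum-entropy dual problem

$$
\min_{\|\theta\|\le B}\ \mathbb E_{\hat\rho}\Big[\log\sum_a\exp(\phi^1(s,a)^\top\theta)\Big]-z^\top\theta .
$$

Let $m_z=0$ if $\hat x(\theta)=z$, and $m_z(z')=\theta^\top(z'-\hat x(\theta))/B$ otherwise. We treat all convex programs as solved exactly.

**Lemma 3.1.** Under (3.2), for every $z\in\mathbb R^d$,

$$
m_z\le\operatorname{dist}(\cdot,X)+2\zeta,\qquad m_z(z)\ge\operatorname{dist}(z,X)-\zeta,\qquad \|x(\mu[z])-z\|\le\operatorname{dist}(z,X)+3\zeta .
$$

Moreover, the moments of energy-based policies are dense in $X$.

*Proof.* See §A.1. □

**Critic update.** Under (E), an episode in stage $j$ plays the evaluated pair, then $(\bar\mu_{j-1},\bar\nu_{j-1}),\dots,(\bar\mu_0,\bar\nu_0)$, for one step each. The estimate $\widehat F$ is the average of the returns $(1-\gamma)\sum_{t=0}^j\gamma^tr_t$.

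Under (S), player 1 stores a function $\widehat V_j$, with $\widehat V_0=0$. To evaluate $(\mu,\nu)$ from $n$ samples, it applies the Bellman operator once by regression:

$$
\hat\omega\in\operatorname*{argmin}_{\omega\in\Omega^1}\sum_{i=1}^n\big(\phi^1(s_i,a_i)^\top\omega-(1-\gamma)r_i-\gamma\widehat V_j(s_i')\big)^2 .
$$

The set $\Omega^1$ is given in Assumption 4.3. The estimate $\widehat F$ is the average of $\phi^1(s,\mu)^\top\hat\omega$ over $n$ fresh draws from $\rho$. After line 7 of Algorithm 1, the player sets $\widehat V_{j+1}=\phi^1(\cdot,\bar\mu_j)^\top\hat\omega$. Player 2 does the same with its own features.

## 4. Theoretical Results

We first state the assumptions and compare them with those of Guo et al. (2021).

**Assumption 4.1** (Concentrability). Let $c(k)$ be the least constant such that, starting from $\rho$ and following any sequence of policy pairs, the law of $s_k$ is at most $c(k)\rho$. Then $\sum_{k\ge0}\gamma^kc(k)\le C$.

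Suppose that $\bar\rho$ satisfies the concentrability assumption of Guo et al. (2021) with coefficient $C_{\bar\rho}$. Applying one more transition to both sides of their density bounds shows that the corresponding $\rho$ satisfies ours, with $C=1+C_{\bar\rho}/(1-\gamma)^2$.

**Assumption 4.2** (Linear Advantages). Let $V$ be obtained from $0$ by applying finitely many operators $\mathbb T^{\mu,\nu}$ with energy-based pairs. For every energy-based $\nu$, there are $\omega\in R\mathbb B$ and a function $\beta$ such that

$$
Q_V(s,a,\nu)=\phi^1(s,a)^\top\omega+\beta(s)\quad\text{for all }s,a .
$$

The same holds with the players exchanged.

The baseline $\beta$ is arbitrary. This is a two-player version, for time-varying policies, of exact compatible function approximation (Agarwal et al., 2021). It holds in every tabular game, with one-hot features and $R=\sqrt d$. It also holds on any state space for the linear version of the additive games of Raghavan et al. (1985):

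$$
r=r_0(s)+\phi^1(s,a)^\top w_1+\phi^2(s,b)^\top w_2,\qquad
\mathcal P=\mathcal P_0(\cdot\,|\,s)+\phi^1(s,a)^\top\mathcal P_1(\cdot)+\phi^2(s,b)^\top\mathcal P_2(\cdot).
$$

Here $r_0$ and $\mathcal P_0$ are arbitrary, and $\mathcal P_1,\mathcal P_2$ are vectors of finite signed measures. Turn-based linear games are a special case.

Such games need not have linear marginal action values in any finite dimension. Take $\mathcal S=[0,1]$, $b=\pm1$, $\phi^2(s,b)=sb$ and $w_2\neq0$. Then $r(s,a,\nu_\theta)-r(s,a,\nu_0)=w_2s\tanh(\theta s)$. These functions are linearly independent for $\theta>0$, because their complex poles nearest the origin are at different distances.

Stationary sampling gives single transitions, so the critic must bootstrap. For that case only, we assume the following.

**Assumption 4.3** (Marginal Completeness and Coverage). There are a known closed convex set $\Omega^1$ with $0\in\Omega^1\subseteq R\mathbb B$ and a constant $\kappa\ge1$ such that, for all energy-based $\mu,\nu$:

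1. if $V=\phi^1(\cdot,\mu)^\top\omega$ with $\omega\in\Omega^1$, then $Q_V(s,a,\nu)=\phi^1(s,a)^\top\omega'$ for some $\omega'\in\Omega^1$;
2. $\mathbb E_\rho[(\phi^1(s,\mu)^\top w)^2]\le\kappa\,\mathbb E_{\sigma_{\mu,\nu}}[(\phi^1(s,a)^\top w)^2]$ for all $w$.

The same holds with the players exchanged.

Part 1 implies Assumption 4.2 by induction. It holds in tabular games with $\Omega^1=[-1,1]^d$. Part 2 is used only for the pairs played. It follows, with $\kappa=1/\lambda_*$, from an eigenvalue bound $\lambda_*$ of the kind that Guo et al. (2021) assume. It also holds whenever $\rho$ is at most $\kappa$ times every stationary state distribution, even if the policies become deterministic.

The completeness assumption of Guo et al. (2021) is part 1 with $\Omega^p=R\mathbb B$ and without the average over $\nu$. It requires $Q_V(s,a,b)=\phi^1(s,a)^\top\omega'$. We read this identity pointwise, as their proof does. It is then far stronger than ours.

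**Proposition 4.4.** If the unaveraged identity holds for both players, then all policy pairs have the same value function.

*Proof.* See §A.2. □

### 4.1. Main Theorem

The *standing assumptions* are Assumptions 4.1 and 4.2 under (E), and Assumptions 4.1 and 4.3 under (S). Fix $K,N\ge1$ and $\delta\in(0,1)$. With a large absolute constant $c_0$, set

$$
\Gamma^2=c_0\log(3KN/\delta)\ \text{ under (E)},\qquad \Gamma^2=c_0C^2R^2\kappa d\log(3KN/\delta)\ \text{ under (S)}.
$$

We first bound the estimation errors.

**Proposition 4.5.** Suppose that the standing assumptions hold. Let each evaluation in stage $j$ use at least $(\Gamma/e_j')^2$ samples, where $e_j'>0$ and $e'_{j+1}\ge q^2e'_j$. With probability at least $1-\delta$, throughout the first $K$ iterations and for both players, (3.2) holds and every evaluation in stage $j$ has error at most $e_j'$.

*Proof.* See §A.3. □

Let $K_0=8CM$, so that $K_0=\Theta(Cd^4\log(2Cd))$.

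**Theorem 4.6.** Under the standing assumptions, with probability at least $1-\delta$, Algorithm 1 satisfies

$$
\operatorname{Gap}^1(\mu_k)\le60\,C\,e^{-k/K_0}+6\cdot10^4\,C^2d^3\,\Gamma\sqrt{\frac{K_0}{kN}}\qquad\text{for all }k\le K .
$$

Hence $\mathcal L(K)=\mathcal O\big(CK_0+C^2d^3\Gamma\sqrt{K_0K/N}\big)$. In particular, if $N\ge Cd^2\Gamma^2K$, then

$$
\mathcal L(K)=\mathcal O\big(C^2d^4\log(2Cd)\big).
$$

The proof is in §5. For fixed problem constants and $\delta$, a batch size of order $K\log K$ gives a bounded total gap. Guo et al. (2021) use batches of order $K\log^2K$ and obtain $\sqrt K$.

The bound has no explicit dependence on the numbers of states and actions. Running the algorithm once in each role gives an $\epsilon$-equilibrium after $\mathcal O(K_0\log(C/\epsilon))$ iterations and $\widetilde{\mathcal O}(\epsilon^{-2})$ samples. The on-policy guarantee of Guo et al. (2021) needs $\epsilon^{-2}$ iterations and $\widetilde{\mathcal O}(\epsilon^{-4})$ samples.

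The other resources are of the same order. A stage $j\ge1$ is reached only if $KN\ge e_{j-1}^{-2}$. So episodes have at most $2+C\log(KN)$ steps, and by (3.1) the number of draws from $\rho$ is $\widetilde{\mathcal O}(\operatorname{poly}(d,C,R)\,KN)$.

As in Guo et al. (2021), Theorem 4.6 controls the iterates of one player. The geometric term can be kept for both.

**Theorem 4.7.** Under the standing assumptions, with probability at least $1-\delta$, the symmetric variant of Algorithm 1 in §A.8 satisfies, for all $k\le K$,

$$
\operatorname{Gap}^1(\mu_k)+\operatorname{Gap}^2(\nu_k)=\mathcal O\bigg(Ce^{-k/(4K_0)}+C\Big(\frac{C^2d^6\Gamma^2K_0}{kN}\Big)^{1/4}\bigg).
$$

We do not claim that the exponent $1/4$ is optimal. For Theorem 4.6, a standard two-point argument shows that the dependence on $K$ and $N$ is optimal up to logarithms.

**Proposition 4.8.** Fix $K$, $N$ and any algorithm, centralized or not, that observes $N$ transitions per iteration. There is a game satisfying Assumptions 4.1–4.3 with $d=4$, $R=2$, $C=3$ and $\kappa=2$ on which $\mathbb E\mathcal L(K)\ge\frac1{40}\max\{1,\sqrt{K/N}\}$.

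*Proof.* See §A.9. □

## 5. Proof Sketch

This section derives Theorem 4.6 from four lemmas. Together with their proofs in the appendix, it is a complete proof. We work on the event of Proposition 4.5 with $e_j'=e_j$. Each claim about an iterate uses only evaluations completed before it, so stopping inside a stage causes no difficulty.

Write $\alpha_k=\gamma^kc(k)$ and $\Delta(\mu)=\mathbb E_\rho[V^*-\mathbb T^\mu V^*]$.

**Lemma 5.1.** We have $\mathbb E_\rho\mathbb M^ku\le\alpha_k\mathbb E_\rho u$ for bounded $u\ge0$. Moreover,

$$
\gamma\le q,\qquad\sum_{k\ge0}\alpha_kq^{-2k}\le2C,\qquad\operatorname{Gap}^1(\mu)\le C\Delta(\mu).
$$

*Proof.* See §A.4. □

By Assumption 4.2, each energy-based $\nu$ has an $R$-Lipschitz affine function $\ell_\nu$ with $F_j(\mu,\nu)=\ell_\nu(x(\mu))$ for every policy $\mu$. On $\mathbb R^d$, define

$$
f_j=\inf_{\nu\text{ energy-based}}\ell_\nu,\qquad g_j=f_j-\Lambda\operatorname{dist}(\cdot,X),\qquad G_j=\max_Xf_j-g_j .
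$$

The function $f_j$ is concave and $R$-Lipschitz, and $|f_j|\le1$ on $X$. So $G_j$ is convex, $G_j\ge(\Lambda-R)\operatorname{dist}(\cdot,X)$, and $\min G_j=0$. The next lemma shows that this $d$-dimensional function measures the loss in the matrix games at all states together.

**Lemma 5.2.** For every energy-based $\mu$,

$$
f_j(x(\mu))=\mathbb E_\rho\mathbb T^\mu V_j,\qquad G_j(x(\mu))=\mathbb E_\rho[\mathbb TV_j-\mathbb T^\mu V_j].
$$

If $G_j(z)\le16\epsilon_j$, then

$$
\operatorname{dist}(z,X)\le\frac{e_j}{2R},\qquad\|x(\mu[z])-z\|\le\frac{e_j}R,\qquad G_j(x(\mu[z]))\le G_j(z)+e_j .
$$

*Proof.* See §A.5. □

**Lemma 5.3.** Suppose that $G_j\le16\epsilon_j$ on the core of $E_j$. Then *BestResponse* is a $\xi_j$-oracle for $g_j$ on $E_j$, and its response $\nu$ at $z$ satisfies $\ell_\nu(z)\le f_j(z)+89d^3e_j$.

*Proof.* See §A.6. □

**Lemma 5.4.** Suppose in addition that $E_j$ contains a minimizer of $G_j$. Then $G_j(\hat z)\le3\xi_j$, the ellipsoid $E_{j+1}$ contains $E_j\cap\{G_j\le5\epsilon_j\}$, and $G_j\le7\epsilon_j$ on the core of $E_{j+1}$.

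*Proof.* See §A.7. □

We prove three statements by induction on $j$:

- (a) $\mathbb E_\rho\mathbb M|V_j-V^*|\le\epsilon_j$;
- (b) $x(\mu)\in E_j$ for every energy-based $\mu$ with $\Delta(\mu)\le3\epsilon_j$;
- (c) $G_j\le16\epsilon_j$ on the core of $E_j$.

For $j=0$, (a) follows from $|V^*|\le1$. By Lemma B.2, $E_0$ contains $X$ and its core is within $5\zeta_0$ of $X$. This gives (b). It also gives $G_0\le2+5(\Lambda+R)\zeta_0\le16\epsilon_0$ on the core, which is (c).

Assume (a)–(c) for all stages up to $j$. By (a), (2.1) and Lemma 5.2,

$$
|G_j(x(\mu))-\Delta(\mu)|\le2\epsilon_j\quad\text{for every energy-based }\mu. \tag{5.1}
$$

By (b), $E_j$ therefore contains every energy-based moment at which $G_j\le\epsilon_j$. These moments are dense near any minimizer of $G_j$ in $X$, and $E_j$ is closed. So $E_j$ contains a minimizer, and Lemma 5.4 applies.

Lemmas 5.2 and 5.4 give $\mathbb E_\rho[\mathbb TV_j-\mathbb T^{\bar\mu_j}V_j]\le3\xi_j+e_j$. Lemmas 5.2 and 5.3 give

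$$
\mathbb E_\rho[V_{j+1}-\mathbb T^{\bar\mu_j}V_j]=(\ell_{\bar\nu_j}-f_j)(x(\bar\mu_j))\le89d^3e_j+2e_j\le\xi_j .
$$

Both integrands are nonnegative. Hence $W_j=|V_{j+1}-\mathbb TV_j|$ satisfies

$$
\mathbb E_\rho W_j\le7\xi_j\le\epsilon_j/(4C). \tag{5.2}
$$

By (2.1), $|V_{j+1}-V^*|\le W_j+\mathbb M|V_j-V^*|$. Unrolling this and using Lemma 5.1, we get (a) for $j+1$:

$$
\mathbb E_\rho\mathbb M|V_{j+1}-V^*|\le\gamma^{j+2}+\sum_{i=1}^{j+1}\alpha_i\frac{\epsilon_{j+1}q^{-i}}{4C}\le\frac{\epsilon_{j+1}}2+\frac{\epsilon_{j+1}}2 .
$$

If $\mu$ is energy-based and $\Delta(\mu)\le3\epsilon_{j+1}$, then $x(\mu)\in E_j$ by (b), and $G_j(x(\mu))\le5\epsilon_j$ by (5.1). Lemma 5.4 gives (b) for $j+1$.

Now (5.1) holds for both $j$ and $j+1$, so $|G_{j+1}-G_j|\le4\epsilon_j$ on $X$ by density. This difference is $2R$-Lipschitz, because the penalty terms cancel. A point $z$ of the core of $E_{j+1}$ has $G_j(z)\le7\epsilon_j$, and hence $\operatorname{dist}(z,X)\le e_j/(2R)$. Thus

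$$
G_{j+1}(z)\le11\epsilon_j+e_j\le12\epsilon_j\le16\epsilon_{j+1},
$$

since $q\ge3/4$. This proves (c) and closes the induction.

Every iterate of player 1 in stage $j$ is $\mu[z]$, where $z$ is $\hat z$ or lies in the core of $E_j$. By Lemma 5.2, (5.1) and Lemma 5.1, each such iterate satisfies

$$
\Delta(\mu_k)\le20\epsilon_j,\qquad\operatorname{Gap}^1(\mu_k)\le20C\epsilon_j. \tag{5.3}
$$

It remains to count iterations. If iteration $k$ lies in stage $j$, then

$$
k\le\sum_{i=0}^jM\Big(1+\frac{\Gamma^2}{Ne_i^2}\Big)\le M(j+1)+\frac{4CM\Gamma^2}{Ne_j^2}. \tag{5.4}
$$

One of the last two terms is at least $k/2$. If it is the first, then $\epsilon_j\le3q^{j+1}\le3e^{-k/K_0}$. If it is the second, then

$$
\epsilon_j=3000Cd^3e_j\le3000Cd^3\Gamma\sqrt{K_0/(kN)}.
$$

With (5.3), this gives the bound on each iterate. Summing over $k$ gives the bound on $\mathcal L(K)$, and the last claim follows from $K_0\ge Cd^4$. This proves Theorem 4.6. □

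Under (E), the time-varying policy executed in a whole episode is also good, however it is continued afterwards. The recursion in §A.4 and (5.3) bound its gap by $\sum_{t\le j}20\alpha_t\epsilon_{j-t}+2\gamma^{j+1}\le41C\epsilon_j$.

## References

Agarwal, A., Foster, D. P., Hsu, D., Kakade, S. M., and Rakhlin, A. Stochastic convex optimization with bandit feedback. *NeurIPS*, 2011.

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

Bagnell, J. A., Kakade, S., Ng, A. Y., and Schneider, J. Policy search by dynamic programming. *NeurIPS*, 2003.

Cai, Y., Luo, H., Wei, C.-Y., and Zheng, W. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. arXiv:2303.02738, 2023.

Cai, Y., Luo, H., Wei, C.-Y., and Zheng, W. From average-iterate to last-iterate convergence in games: A reduction and its applications. 2025.

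Cen, S., Chi, Y., Du, S. S., and Xiao, L. Faster last-iterate convergence of policy optimization in zero-sum Markov games. *ICLR*, 2023.

Chen, Z., Zhang, K., Mazumdar, E., Ozdaglar, A., and Wierman, A. Two-timescale Q-learning with function approximation in zero-sum stochastic games. arXiv:2312.04905, 2023.

Cui, Q., Zhang, K., and Du, S. S. Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. arXiv:2302.03673, 2023.

Dai, Y., Cui, Q., and Du, S. S. Refined sample complexity for Markov games with independent linear function approximation. arXiv:2402.07082, 2024.

Daskalakis, C., Foster, D. J., and Golowich, N. Independent policy gradient methods for competitive reinforcement learning. *NeurIPS*, 2020.

Fiegel, C., Ménard, P., Kozuno, T., Valko, M., and Perchet, V. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025.

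Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Guo, H., Fu, Z., Yang, Z., and Wang, Z. Decentralized single-timescale actor critic on zero-sum two-player stochastic games. *ICML*, 2021.

Hanna, O. A., Yang, L. F., and Fragouli, C. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*, 2023.

Maiti, A., Zhang, C. J., Jamieson, K., Morgenstern, J. H., Panageas, I., and Ratliff, L. J. Efficient uncoupled learning dynamics with $\tilde O(T^{-1/4})$ last-iterate convergence in bilinear saddle-point problems over convex sets under bandit feedback. arXiv:2602.21436, 2026.

Munos, R. and Szepesvári, C. Finite-time bounds for fitted value iteration. *JMLR*, 2008.

Pérolat, J., Scherrer, B., Piot, B., and Pietquin, O. Approximate dynamic programming for two-player zero-sum Markov games. *ICML*, 2015.

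Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

Raghavan, T. E. S., Tijs, S. H., and Vrieze, O. J. On stochastic games with additive reward and transition structure. *JOTA*, 1985.

Shapley, L. S. Stochastic games. *PNAS*, 1953.

Song, Z., Lee, J. D., and Yang, Z. Can we find Nash equilibria at a linear rate in Markov games? arXiv:2303.03095, 2023.

Wang, Y., Liu, Q., Bai, Y., and Jin, C. Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. *COLT*, 2023.

Wei, C.-Y., Lee, C.-W., Zhang, M., and Luo, H. Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. *COLT*, 2021.

Zhang, Y. Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968, 2026.

Zhao, Y., Tian, Y., Lee, J. D., and Du, S. S. Provably efficient policy optimization for two-player zero-sum Markov games. *AISTATS*, 2022.

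## A. Proofs of Propositions and Lemmas

We drop the stage index when it is fixed.

### A.1. Proof of Lemma 3.1

The gradient of the objective is $\hat x(\theta)-z$. Put $t=\|z-\hat x(\theta)\|$. If $t>0$, optimality gives $\|\theta\|=B$ and $z-\hat x(\theta)=t\theta/B$. In both cases $m_z(z)=t$, and $m_z$ is 1-Lipschitz.

If $t>0$, then (2.2) and (3.2) give, for every $x\in X$,

$$
\theta^\top x/B\le\theta^\top x(\mu_\theta)/B+\zeta\le\theta^\top\hat x(\theta)/B+2\zeta .
$$

So $m_z\le2\zeta$ on $X$, which proves the first inequality. By (3.2), $t$ is within $\zeta$ of $\|z-x(\mu_\theta)\|$, and this norm is at least $\operatorname{dist}(z,X)$. That proves the second inequality. The third follows from $t=m_z(z)\le\operatorname{dist}(z,X)+2\zeta$.

For density, apply the third inequality with $\hat\rho=\rho$ and $z\in X$, and let $\zeta\to0$. □

### A.2. Proof of Proposition 4.4

Let $\mu,\nu$ be uniform and let $v_n=(\mathbb T^{\mu,\nu})^n0$. By induction, $v_n$ has the linear form required by the assumption for each player. So $Q_{v_n}(s,a,b)$ depends on neither $b$ nor $a$, and it equals $v_{n+1}(s)$. The limit $v$ satisfies $Q_v(s,a,b)=v(s)$ for all $a,b$. It is therefore the value of every policy pair. □

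### A.3. Proof of Proposition 4.5

The maps $\theta\mapsto\hat x(\theta)$ and $\theta\mapsto x(\mu_\theta)$ are 1-Lipschitz, since their Jacobians are averaged covariances of vectors in $\mathbb B$. The ball $B\mathbb B$ has a $\zeta/4$-net of size at most $(1+8B/\zeta)^d$. By Pinelis (1994), the mean of $n$ independent centered vectors of norm at most 2 exceeds $\zeta/2$ in norm with probability at most $2\exp(-n\zeta^2/32)$. By (3.1) and a union bound, (3.2) holds for both players in all of the at most $K$ stages, except with probability $\delta/4$.

At most $K$ evaluations are completed. Each uses $n\le KN$ fresh samples, and we condition on the past. Under (E), the returns lie in $[-1,1]$ and have mean $F_j(\mu,\nu)$. Hoeffding's inequality and a union bound finish the proof.

Under (S), the regression targets are bounded by $R$. Their conditional mean given $(s,a)$ is $Q_{\widehat V_j}(s,a,\nu)$, which is linear with a parameter in $\Omega^1$. Write $\widehat U=\phi^1(\cdot,\mu)^\top\hat\omega$. For large $c_0$, Lemma B.3 and part 2 of Assumption 4.3 give

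$$
\mathbb E_\rho|\widehat U-\mathbb T^{\mu,\nu}\widehat V_j|\le e_j'/(4C)
$$

in every evaluation and for both players, except with probability $\delta/4$. By (2.1),

$$
|\widehat U-\mathbb T^{\mu,\nu}V_j|\le|\widehat U-\mathbb T^{\mu,\nu}\widehat V_j|+\mathbb M|\widehat V_j-V_j| .
$$

The same inequality at the last evaluation of stage $i$ bounds $|\widehat V_{i+1}-V_{i+1}|$. Unrolling and using Lemma 5.1,

$$
\mathbb E_\rho|\widehat U-\mathbb T^{\mu,\nu}V_j|\le\sum_{i=0}^j\alpha_i\frac{e_j'q^{-2i}}{4C}\le\frac{e_j'}2 .
$$

Finally, $|\widehat U|\le R$. By Hoeffding's inequality, $|\widehat F-\mathbb E_\rho\widehat U|\le e_j'/2$ in all evaluations, except with probability $\delta/4$. □

### A.4. Proof of Lemma 5.1

Choosing maximizing actions shows that $\mathbb M^ku(s)=\gamma^k\mathbb E[u(s_k)\,|\,s_0=s]$ under some sequence of deterministic policy pairs. This gives the first claim. Since $c(k)\ge1$, we have $C\ge1/(1-\gamma)$, and so $\gamma\le q$.

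By definition, $c(k+i)\le c(k)c(i)$. Hence the tails $t_k=\sum_{i\ge k}\alpha_i$ satisfy $t_k\le C\alpha_k$. Let $S_n=\sum_{k\le n}\alpha_kq^{-2k}$. Summation by parts and $1-q^2\le1/(2C)$ give

$$
S_n\le t_0+(1-q^2)\sum_{k=1}^nq^{-2k}t_k\le C+S_n/2 .
$$

Thus $S_n\le2C$.

Finally, (2.1) gives $V^*-V^\mu\le(V^*-\mathbb T^\mu V^*)+\mathbb M(V^*-V^\mu)$, where both differences are nonnegative. Iterating and taking expectations yields $\operatorname{Gap}^1(\mu)\le\sum_k\alpha_k\Delta(\mu)$. □

### A.5. Proof of Lemma 5.2

For every policy $\mu$,

$$
f_j(x(\mu))=\inf_{\nu\text{ energy-based}}F_j(\mu,\nu)\ge\mathbb E_\rho\mathbb T^\mu V_j. \tag{A.1}
$$

If $\mu$ is energy-based, Assumption 4.2 for player 2 gives $Q_{V_j}(s,\mu,b)=\phi^2(s,b)^\top\omega+\beta(s)$. By (2.2), the policy $\nu_{-t\omega}$ is within $\log A/t$ of the minimum over $b$ at every state. Letting $t\to\infty$ shows that (A.1) is an equality.

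By this equality and density, $\max_Xf_j\le\mathbb E_\rho\mathbb TV_j$. For the reverse inequality, apply (A.1) to a measurable policy that is maximin for $Q_{V_j}$ at every state. This policy need not be energy-based. The formula for $G_j(x(\mu))$ follows.

Now let $G_j(z)\le16\epsilon$. Since $\Lambda-R\ge39R\epsilon/e$, we have $\operatorname{dist}(z,X)\le e/(2R)$. Lemma 3.1 and $10R\zeta\le e$ give $\|x(\mu[z])-z\|\le e/R$. Therefore $f_j(x(\mu[z]))\ge f_j(z)-e\ge g_j(z)-e$, which is the last claim. □

### A.6. Proof of Lemma 5.3

Suppose that an affine function is bounded by $t$ in absolute value at the nodes of an ellipsoid. At $o+Lu$ with $\|u\|\le1$, it is then bounded by

$$
t+4dt\sum_i|u_i|\le5d^{3/2}t. \tag{A.2}
$$

The points $z'$ and $o$ lie in the core of $E_j$, and $z=\lambda^{-1}z'-(\lambda^{-1}-1)o$. The absolute values of the two coefficients sum to at most $4d^{3/2}$. The policies $\mu[z']$ and $\mu[o]$ are energy-based. So Assumption 4.2 for player 2 gives a $4d^{3/2}R$-Lipschitz affine function $\psi$ with

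$$
\psi(y(\nu'))=\lambda^{-1}F_j(\mu[z'],\nu')-(\lambda^{-1}-1)F_j(\mu[o],\nu')\quad\text{for all }\nu'.
$$

By Lemma 5.2, the moments of these two policies are within $e/R$ of $z'$ and $o$. Hence

$$
|\psi(y(\nu'))-\ell_{\nu'}(z)|\le4d^{3/2}e\quad\text{for every energy-based }\nu'. \tag{A.3}
$$

By Lemmas B.2 and 3.1, the frame of player 2 contains $Y$, and $\|y(\nu[y_i])-y_i\|\le8\zeta\le e/R$. Adding the evaluation errors, $|\hat\psi(y_i)-\psi(y_i)|\le8d^{3/2}e$. By (A.2), $|\hat\psi-\psi|\le40d^3e$ on $Y$. By (2.2), the response satisfies $\hat\psi(y(\nu))\le\min_Y\hat\psi+e$. Combining these bounds with (A.3),

$$
\ell_\nu(z)\le f_j(z)+(80d^3+1+8d^{3/2})e\le f_j(z)+89d^3e .
$$

At each node of $E_j$, we have $|\hat\ell-\ell_\nu|\le2e$ by Lemma 5.2 and the evaluation error. So $|\hat\ell-\ell_\nu|\le10d^{3/2}e$ on $E_j$. Recall that $\ell_\nu\ge f_j$ and $2\Lambda\zeta=d^3e$. Lemma 3.1 now gives

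$$
h\ge g_j-11d^3e\ \text{ on }E_j,\qquad h(z)\le g_j(z)+100d^3e .
$$

Since $\xi=100d^3e$, the proof is complete. □

### A.7. Proof of Lemma 5.4

Let $z^*\in E_j$ minimize $G_j$, and put $g^*=g_j(z^*)$. Shrink the core of $E_j$ towards $z^*$ by the factor $\xi/(16\epsilon)=1/(480C)$, and call the result $U$. By convexity, $U\subseteq E_j$ and $G_j\le\xi$ on $U$. By the choice of $T$,

$$
\operatorname{vol}U\ge(960Cd^{3/2})^{-d}\operatorname{vol}E_j>e^{-T/(24d)}\operatorname{vol}E_j. \tag{A.4}
$$

So one of the $T$ cuts in line 4 discards a point of $U$. By Lemma B.2, its score is at least $g^*-2\xi$. Hence

$$
g^*-2\xi\le\hat v\le g_j(\hat z)+\xi\le g^*+\xi ,
$$

and $G_j(\hat z)\le3\xi$.

For $v=\hat v-6\epsilon$, it follows that $v+\xi\le g^*-5\epsilon$ and $v-\xi\ge g^*-7\epsilon$. The set $E_j\cap\{g_j\ge v+\xi\}$ contains $U$. By Lemma B.2 and (A.4), Round makes fewer than $T$ cuts, so it finishes within $T$ sweeps. Lemma B.2 then gives both claims about $E_{j+1}$. □

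### A.8. Proof of Theorem 4.7

The symmetric variant makes two changes.

First, each player keeps its own ellipsoid, initially its frame. In each stage, lines 3–5 are run twice, with each player leading once. When player 2 leads, all payoffs are negated. Line 6 is replaced by $\bar\mu_j=\mu[\hat z^1]$ and $\bar\nu_j=\nu[\hat z^2]$, where $\hat z^p$ is the point found by player $p$.

Second, the follower's experiments are damped. Put $\eta=\epsilon_j/2\le1$ and $e_j'=\eta e_j/4$. All evaluations use $e_j'$ in place of $e_j$ to set their length. Suppose that player 1 leads and that Algorithm 2 asks for $F_j(\mu,\nu)$. Let $\nu^\circ$ be the policy matched to the center of player 2's ellipsoid at the start of the stage. Player 2 computes an energy-based $\nu'$ with

$$
\|y(\nu')-(1-\eta)y(\nu^\circ)-\eta y(\nu)\|\le\eta e_j/(2R). \tag{A.5}
$$

To do so, it estimates the two moments to accuracy $\zeta'=\eta e_j/(10R)$ from fresh draws. It then matches their convex combination by Lemma 3.1 with precision $\zeta'$. The total error is at most $5\zeta'$, which gives (A.5). As in §A.3, $\widetilde{\mathcal O}(d/\zeta'^2)$ draws for each such step make all of them succeed with probability $1-\delta/2$. We apply Proposition 4.5 with $\delta/2$, noting that $e'_{j+1}=q^2e_j'$.

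The players evaluate $(\mu,\nu^\circ)$ and $(\mu,\nu')$, and they use the estimate

$$
\eta^{-1}\widehat F(\mu,\nu')-(\eta^{-1}-1)\widehat F(\mu,\nu^\circ).
$$

The function $F_j(\mu,\cdot)$ is affine and $R$-Lipschitz in the moment. So this estimate is within $2e_j'/\eta+e_j/2=e_j$ of $F_j(\mu,\nu)$. Lemmas 5.2–5.4 therefore hold for each leader.

We run the induction of §5 with (b) and (c) for both players. Both $V_{j+1}$ and $\mathbb TV_j$ lie between $\mathbb T^{\bar\mu_j}V_j$ and $\max_aQ_{V_j}(\cdot,a,\bar\nu_j)$. Hence $\mathbb E_\rho W_j\le2(3\xi_j+e_j)\le7\xi_j$, so (5.2) holds. The rest of the induction is unchanged.

The only new policies played are the damped ones. Let $G_j^2$ be the analogue of $G_j$ for player 2. On $Y$, it is convex, $R$-Lipschitz and at most 2. By (A.5) and Lemma 5.2,

$$
G_j^2(y(\nu'))\le16\epsilon_j+e_j+2\eta+e_j/2\le18\epsilon_j .
$$

So (5.3) holds for all iterates of both players.

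A stage now has at most $4M$ evaluations, and (5.4) becomes $k\le4M(j+1)+16CM\Gamma^2/(Ne_j'^2)$. Thus either $\epsilon_j\le3e^{-k/(4K_0)}$ or $e_j'^2\le4K_0\Gamma^2/(kN)$. Substituting $e_j'=\epsilon_j^2/(24000Cd^3)$ proves the theorem. □

### A.9. Proof of Proposition 4.8

Let states and actions take the values $\pm1$. Let $\gamma=1/2$, let $r(s,a,b)=s$, and let $\rho$ be uniform. The next state is $+1$ with probability $\frac12+\frac{(a-u)b}8$, where $u=\pm\tau$ is unknown and $\tau\le1/2$. All transition probabilities lie in $[5/16,11/16]$. With one-hot features, the assumptions hold with the stated constants.

Here $V^*(s)=s/2$ and $Q_{V^*}=s/2+(a-u)b/16$. Let $\bar a_k$ be the mean action of $\mu_k$ under $\rho$. Since $V^\mu\le\mathbb T^\mu V^*$, we have $\operatorname{Gap}^1(\mu_k)\ge|\bar a_k-u|/16$.

Draw the sign of $u$ uniformly. Then $\mathbb E|\bar a_k-u|\ge\tau(1-\mathrm{TV}_k)$, where $\mathrm{TV}_k$ is the total variation distance between the two laws of the history before iteration $k$. Taking $\tau=1/2$ and $k=1$ gives $\mathbb E\mathcal L(K)\ge1/32$.

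Each transition contributes at most $(\tau/4)^2\cdot256/55\le0.3\tau^2$ to the Kullback–Leibler divergence. For $\tau=1/(2\sqrt{KN})$, the chain rule and Pinsker's inequality give $\mathrm{TV}_k\le1/5$ for all $k\le K$. Hence $\mathbb E\mathcal L(K)\ge\sqrt{K/N}/40$. In each case, one of the two signs attains the bound. □

## B. Proof of Auxiliary Lemmas

The three lemmas below are standard. We prove them in the form that we use.

### B.1. Shallow Cuts

**Lemma B.1.** Let $z$ lie in the core of an ellipsoid $E'$, and let $w\ne0$. The set $\{z'\in E':w^\top(z'-z)\ge0\}$ lies in an explicit ellipsoid of volume at most $e^{-1/(24d)}\operatorname{vol}E'$.

*Proof.* Change coordinates so that $E'=\mathbb B$ and $w$ points along the first axis. Then $\|z\|\le1/(2d)$, so every point $u$ of the set has $-1/(2d)\le u_1\le1$. With $t=1/(3d)$, it satisfies

$$
\|u\|^2+t(u_1-1)\big(u_1+\tfrac1{2d}\big)\le1 .
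$$

This inequality defines an ellipsoid. Completing the square shows that its squared volume ratio is at most

$$
\frac{(1+t/(2d)+t^2/4)^d}{1+t}\le\exp\Big(-\frac t2+\frac{3dt^2}4\Big)=e^{-1/(12d)}. \qquad\square
$$

### B.2. Rounding

**Lemma B.2.** Let the tests use a $\xi$-oracle for a concave function $g$ on $E$.

1. If a cut discards a point $u\in E$, then its score is at least $g(u)-\xi$.
2. Suppose that $Z=E\cap\{g\ge v+\xi\}$ has positive volume. Then $\mathrm{Round}(E,v)$ makes at most $24d\log(\operatorname{vol}E/\operatorname{vol}Z)$ cuts. Its output contains $Z$, and $g\ge v-\xi$ on the core of the output.
3. Under (3.2), the frame of player 1 contains $X$, and its core is within $5\zeta$ of $X$. The same holds for player 2 and $Y$.

*Proof.* A cut at $z\notin E$ discards no point of $E$. If a cut at $z\in E$ discards $u\in E$, then $h(z)\ge h(u)\ge g(u)-\xi$. This proves part 1.

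Round cuts only at scores below $v$, so it never discards a point of $Z$. Lemma B.1 then bounds the number of cuts. At termination, every vertex has score at least $v$. So $g\ge v-\xi$ at the vertices, and by concavity on the whole core. This proves part 2.

By Lemma 3.1, $z\mapsto-m_z$ is a $2\zeta$-oracle for $-\operatorname{dist}(\cdot,X)$. Part 3 is part 2 with $v=-3\zeta$ and $Z=X+\zeta\mathbb B$. □

### B.3. Least Squares

**Lemma B.3.** Let $(\phi_i,y_i)_{i\le n}$ be independent copies of $(\phi,y)$, where $\|\phi\|\le1$, $|y|\le R$, and $\mathbb E[y\,|\,\phi]=\phi^\top\omega^*$ for some $\omega^*$ in a closed set $\Omega\subseteq R\mathbb B$. With probability at least $1-\delta'$, the least-squares solution $\hat\omega$ over $\Omega$ satisfies

$$
\mathbb E_\phi\big[(\phi^\top(\hat\omega-\omega^*))^2\big]=\mathcal O\Big(\frac{R^2\big(d\log(3n)+\log(1/\delta')\big)}n\Big).
$$

*Proof.* Let $Z_\omega=(\phi^\top\omega-y)^2-(\phi^\top\omega^*-y)^2$, with empirical mean $\bar Z_\omega$. Then

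$$
\mathbb EZ_\omega=\mathbb E[(\phi^\top(\omega-\omega^*))^2],\qquad|Z_\omega|\le4R^2,\qquad\mathbb EZ_\omega^2\le16R^2\,\mathbb EZ_\omega .
$$

Take an $R/n$-net of $\Omega$ of size at most $(3n)^d$. Bernstein's inequality and a union bound give

$$
\mathbb EZ_\omega\le2\bar Z_\omega+\mathcal O\big(R^2(d\log(3n)+\log(1/\delta'))/n\big)
$$

on the net, with probability at least $1-\delta'$. Since $Z_\omega$ is $4R$-Lipschitz in $\omega$, the bound extends to $\Omega$. The claim follows from $\bar Z_{\hat\omega}\le0$. □
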